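\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Latency}{\textbf{Latency}}

\title{\Large Balancing LLM Inference: A Square-Root Capacity Loss\\ for Memory-Based Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Large mixture-of-experts language models run on groups of GPUs that synchronize at every token, so the GPU with the largest Key-Value (KV) cache sets the pace. A natural response is to send each prompt to the GPU with the smallest cache, or to the smallest of $d$ sampled GPUs. We prove that this rule can lose almost all of the group's capacity. With Poisson arrivals, growing caches, and linear iteration times, random routing is stable at every load below one. For least-memory routing on $G$ identical GPUs, the load up to which stability is guaranteed is only $(1+o(1))/(2\sqrt G)$, and this constant is sharp. With $d$ choices it is $\Theta(1/\sqrt d)$, uniformly in $G$. Some capacity is lost for every workload of identical prompts with a decode phase, already with two choices. The cause is that the quantity being balanced grows after assignment. If the router instead balances a score that decreases with decode progress, it is stable at every load below one and needs no information about output lengths.
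\end{abstract}

\section{Introduction}

A Large Language Model (LLM) answers a prompt in two phases. \emph{Prefill} reads the input and stores its Key-Value (KV) cache. \emph{Decode} then produces one token per iteration, reading the cache and extending it each time. \citet{ao2025} model this process on one GPU, with an iteration time that is linear in the total cache. They identify a fluid equilibrium and design threshold policies that operate near it. They close by asking about several GPUs, and in particular about the imbalance that arises in mixture-of-experts deployments.

In such a deployment, each prompt keeps its cache on one GPU, and all GPUs exchange data in every iteration. The group therefore waits for its most loaded member. \citet{chen2026} report a production system in which this waiting takes about 40\% of execution time. A router can respond in three standard ways:
\begin{itemize}
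\item \emph{Random routing} ignores the state of the GPUs.
\item \emph{Least-memory routing} selects the GPU with the smallest cache. When input lengths are equal, this minimizes the duration of the coming iteration.
\item \emph{Power of $d$ choices} selects the smallest cache among $d$ sampled GPUs.
\end{itemize}
Classical load balancing suggests that more choices are better. For the stability of LLM inference, we prove the opposite.

\emph{A cache is smallest at the moment it is assigned.} A GPU that has just released memory must take many new prompts to catch up with the others. These prompts then grow together, and the GPU becomes the slowest in the group. Slow iterations collect more arrivals, which go to the next GPU that releases memory. This feedback can continue forever, even though the GPUs are identical, the router's information is exact and current, and the offered load is a small fraction of capacity.

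\subsection{Summary of Contributions}

Let $\rho$ be the load, normalized so that the fluid equilibrium exists exactly when $\rho<1$.
\begin{itemize}
\item \emph{A square-root law.} Memory-based routing with $d$ choices is stable for every workload if $\rho<1/(2\sqrt d+6)$. The order is tight for every number $G\ge d$ of GPUs. For least-memory routing the constant $2$ is tight as well (Theorem~\ref{thm:sqrt}).
\item \emph{Loss on ordinary workloads.} For every single prompt type with a decode phase, and all $G\ge d\ge2$, memory-based routing is unstable on an interval of loads below one (Theorem~\ref{thm:increasing}). For one-token inputs and outputs, two choices are unstable whenever $3/4<\rho<1$ (Proposition~\ref{prop:toy}).
\item \emph{Routing with full capacity.} Random routing is stable for all $\rho<1$. So is routing by any score with a decreasing profile, with any number of choices (Theorem~\ref{thm:decreasing}). One such score counts the prompts on a GPU and counts newly assigned prompts twice.
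\end{itemize}
All of these results concern the stochastic system started empty. In the stable cases, $O(\log T)$ memory suffices over a horizon $T$ with high probability. In the unstable cases, memory use tends to infinity almost surely and expected latency is $\Omega(T)$.

\subsection{Other Related Work}

\paragraph*{Load Balancing and Queueing Systems.}
The benefit of a second choice was established by \citet{azar1999}, \citet{vvedenskaya1996}, and \citet{mitzenmacher2001}. \citet{bramson2011} proves that subcritical join-the-shortest-queue networks are stable under broad conditions. Known failures involve stale information \citep{mitzenmacher2000}, routing errors \citep{moyal2022}, or unequal servers \citep{luo2025}, none of which is present here. Our instability proofs use the classical strategy of following a growing cycle with summable error probabilities \citep{rybko1992,bramson1994}. The proof of Theorem~\ref{thm:decreasing} uses the contraction argument for averaging with delays, as in \citet{tsitsiklis1986}.

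\paragraph*{LLM Inference.}
We take the prompt model, the iteration time, and the fluid equilibrium from \citet{ao2025}. \citet{nie2026} and \citet{dong2026} give stability conditions for one worker. \citet{ao2026} show that greedy admission on one saturated GPU can make the eviction-free equilibrium unstable, with throughput losses approaching one half. Their analysis of the roots of a linearized recursion underlies one step in our proof of Theorem~\ref{thm:increasing}. The square-root law is a nonlinear effect, and its loss factor is unbounded.

The closest multi-GPU work is \citet{chen2026}, from which we take the synchronization barrier and the measure of imbalance. For geometric output lengths, they show that selecting and placing waiting prompts to minimize current imbalance improves on routing by request counts. \citet{bu2026} develop practical routers on this basis. In the model of \citet{chen2026}, GPUs have a fixed number of slots and arrivals are indexed by iteration, so a slow iteration does not bring more arrivals. They give no stability guarantee in calendar time, which is the question studied here.

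\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The letter $c$ denotes a positive constant that may change between occurrences. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on the fixed system but not on its state or on time. We say explicitly when $G$ or $d$ tends to infinity.

\section{Model}\label{sec:model}

\subsection{Prompts and Inference Process}

Prompts of type $j\in[m]$ arrive as independent Poisson processes with rates $\lambda_j>0$, and $\lambda=\sum_j\lambda_j$. Type $j$ has integer input length $l_j\ge1$ and output length $l_j'\ge0$. Output length zero means that the prompt finishes with its prefill. The \emph{workload} is the distribution of the lengths $(l,l')$ of a random prompt, and $L=\max_jl_j'$. A prompt passes through stages $s=0,1,\dots,l'$, one per iteration, and then leaves. In stage $s$ it uses $l+s$ units of memory.

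\subsection{Synchronization and Iteration Time}

There are $G\ge2$ identical GPUs. Each prompt stays on the GPU to which it is routed, and every iteration advances all resident prompts. Let $M_g(t)$ be the memory used by GPU $g$ in iteration $t$. The iteration lasts
\[
\tau_t=d_0+d_1M(t),\qquad M(t)=\max_{g\in[G]}M_g(t),
\]
where $d_0,d_1>0$. An empty iteration lasts $d_0$. The $A(t)$ prompts that arrive during iteration $t-1$ are routed one at a time, in arrival order, at the start of iteration $t$. Given the past, $A(t)$ is Poisson with mean $\lambda d_0+\kappa M(t-1)$, where $\kappa=\lambda d_1$. Let $U_g(t)$ be the number routed to $g$.

We impose no cap on memory or batch size, and ask how much memory a router needs. A system with capacity $C$ per GPU follows these dynamics until its first overflow.

\subsection{Objective and Policy Space}

A router gives weight $\varphi(l,s)\ge0$ to a prompt with input length $l$ in stage $s$. The \emph{score} of a GPU is the total weight of the prompts it holds for the coming iteration, updated after every assignment. For each prompt, the router samples $d$ distinct GPUs uniformly and selects one of least score, breaking ties at random. Equivalently, it ranks the GPUs by increasing score and selects rank $r$ with probability
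\[
p_r=\binom{G-r}{d-1}\Big/\binom Gd .
\]
Thus $p_1=d/G$. For $d\ge2$, the $p_r$ decrease strictly until they reach zero on the top $d-1$ ranks. Random routing is the case $d=1$. \emph{Memory routing} is the case $\varphi(l,s)=l+s$, and least-memory routing is memory routing with $d=G$.

The numbers of prompts by GPU, type, and stage form a Markov chain. We start it empty and restrict it to the states it can reach. It is then irreducible, because $L+1$ iterations without arrivals empty the system. As in \citet{ao2025}, $\E[\Latency^{(T)}]$ is the expected total time spent in the system during $[0,T]$, divided by $\lambda T$. We use strong forms of stability and instability.
\begin{itemize}
\item The system is \emph{stable} if the chain is positive recurrent, $\E[\Latency^{(T)}]=O(1)$, and, for $T\ge2$ and $\delta\in(0,1)$, a capacity $C=O(\log(T/\delta))$ is exceeded during $[0,T]$ with probability at most $\delta$.
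\item It is \emph{unstable} if $M(t)\to\infty$ almost surely, $\E[\Latency^{(T)}]=\Omega(T)$, and with positive probability the memory in use at calendar time $T$ is $\Omega(T)$.
\end{itemize}
The \emph{guaranteed load} $\rho^*(G,d)$ is the largest $\rho_0\le1$ such that memory routing is stable for every workload and all $\lambda,d_0,d_1$ for which the load $\rho$ in \eqref{eq:load} is below $\rho_0$.

\section{Fluid Model and Equilibrium}\label{sec:fluid}

\subsection{The Balanced Equilibrium}

Define the \emph{memory profile}, its sum, and the load by
\begin{equation}\label{eq:load}
w_s=\E\big[(l+s)\one\{l'\ge s\}\big],\qquad
W=\sum_{s\ge0}w_s=\E\Big[(l'+1)\Big(l+\frac{l'}2\Big)\Big],\qquad
\rho=\frac{\kappa W}{G}.
\end{equation}
If every GPU receives an equal share of the arrivals, flow balance gives the equilibrium memory $M^*=\lambda d_0W/(G(1-\rho))$ of \citet{ao2025}. It exists exactly when $\rho<1$. Memory routing need not stay near it.

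\begin{example}[Alternation between Two GPUs]\label{ex:toy}
Let $l=l'=1$, as in the running example of \citet{ao2025}, and let $G=d=2$. Then $\rho=3\kappa/2$. Suppose GPU 1 receives all of a large number $a$ of prompts. In the next iteration it holds $2a$ units and GPU 2 is empty, so GPU 2 receives all the new prompts if there are fewer than $2a$. That iteration collects about $2\kappa a=(4\rho/3)a$ arrivals, and these find GPU 1 empty. The batches grow whenever $\rho>3/4$.
\end{example}

\subsection{Unbalanced Orbits}

We now formalize such cycles. Suppose all prompts have input length $l$. A finite positive sequence with $w_0=l$ is then a memory profile exactly when $w_s/(l+s)$ is nonincreasing, since this ratio is $\PP(l'\ge s)$.

An \emph{orbit} with period $P$ and growth $\gamma\ge1$ consists of shares $f_g(t)\ge0$ that sum to one over $g$, and volumes $a(t)>0$, for $t\in\mathbb Z$. They satisfy $f_g(t+P)=f_g(t)$ and $a(t+P)=\gamma^Pa(t)$. The fluid memory of GPU $g$ after routing is
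\[
x_g(t)=\sum_{s\ge0}w_sf_g(t-s)a(t-s),
\]
and its memory $x_g^-(t)$ before routing is the same sum over $s\ge1$. We require three conditions.
\begin{itemize}
\item[(O1)] $a(t+1)=\kappa\max_gx_g(t)$.
\item[(O2)] In each iteration the GPUs are divided into ordered \emph{tiers}, periodically in $t$. Both $x^-_g(t)$ and $x_g(t)$ are strictly smaller in a lower tier than in a higher one. Each tier receives the sum of $p_r$ over the ranks it occupies and splits this share equally.
\item[(O3)] Each tier is a single GPU, a top tier of at most $d-1$ GPUs, or the \emph{pool}. The pool, if there is one, is a fixed set that forms a tier with positive share in every iteration.
\end{itemize}
The \emph{start of size $N$} is the following configuration before routing in iteration $0$. GPU $g$ carries $\lfloor Nf_g(-s)a(-s)\lambda_j/\lambda\rfloor$ prompts of type $j$ in each stage $1\le s\le l_j'$, and $\lfloor Na(0)\rfloor$ prompts await routing.

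\begin{proposition}\label{prop:orbit}
Let $d\ge2$ and suppose there is an orbit with $\gamma>1$. If it has a pool, suppose that $\sum_sw_sz^s$ has no zero with $|z|\le\gamma^{-2/3}$. If starts of arbitrarily large size are reachable, then memory routing is unstable. All starts are reachable when $\PP(l'=0)>0$.
\end{proposition}

The proof is in Appendix~\ref{app:props}. As a first consequence, Example~\ref{ex:toy} persists when GPUs are added.

\begin{proposition}\label{prop:toy}
Let $l=l'=1$. For every $G\ge2$, memory routing with two choices is unstable for all $\rho\in(3/4,1)$.
\end{proposition}

\section{Routing with Monotone Profiles: A Dichotomy}

Whether balancing a score is safe depends on how the score changes after assignment. Define the \emph{score profile} $v_s=\E[\varphi(l,s)\one\{l'\ge s\}]$. For memory routing, $v=w$.

\begin{theorem}\label{thm:decreasing}
Suppose $d=1$, or $v_0>v_1\ge v_2\ge\cdots$. Then the system is stable for every $\rho<1$.
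\end{theorem}

The weights $\varphi(l,0)=2$ and $\varphi(l,s)=1$ for $s\ge1$ satisfy the condition for every workload. The proof, in Appendix~\ref{app:decreasing}, follows the difference between the cumulative numbers of prompts sent to two GPUs. With a decreasing profile, each new value of this difference is an average of earlier values. Its oscillation therefore dies out, however much the arrivals per iteration vary.

An increasing profile has the opposite effect.

\begin{theorem}\label{thm:increasing}
Suppose $L\ge1$ and $w_0<w_1<\cdots<w_L$. For all $G\ge d\ge2$ there is $\rho_0<1$, depending only on the workload, $G$, and $d$, such that memory routing is unstable for every $\rho\in(\rho_0,1)$.
\end{theorem}

The condition holds whenever prompts have a common positive output length, whatever their input lengths. The proof, in Appendix~\ref{app:increasing}, shows that leveling current memory amplifies the differences in future memory. A local argument is not enough, because the system might return to balance after each excursion and stay there for a long time. We show that a neighborhood of the balanced states cannot be re-entered, except through fluctuations whose probabilities are summable.

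\section{Routing with General Profiles: The Square-Root Law}

\subsection{Motivation: Why Least-Memory Routing Fails}

A rough calculation suggests the size of the loss. Suppose inputs are short, outputs have length about $L$, and $Ga$ prompts arrive per iteration. A typical GPU holds $aL^2/2$ units. An empty GPU receives every arrival, so after $\theta$ iterations it holds about $Ga\theta^2/2$ units. It catches up at $\theta=L/\sqrt G$. By then it has accepted $Ga\theta$ prompts, which will eventually occupy
\[
Ga\theta L=2\sqrt G\cdot aL^2/2
\]
units. If some GPU is always at this peak, the whole group slows by a factor of $2\sqrt G$.

\subsection{Main Theorem}

The next theorem shows that this slowdown can be sustained forever and that, asymptotically, no workload does worse.

\begin{theorem}\label{thm:sqrt}
Memory routing has the following properties.
\begin{enumerate}
\item[(a)] For all $G\ge d\ge2$ and every workload, it is stable if $\rho<1/\min\{d,\,2\sqrt d+6\}$.
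\item[(b)] Fix $l\ge1$ and let $d=G\to\infty$. There are workloads with common input length $l$, and loads $\rho=(1+o(1))/(2\sqrt G)$, at which it is unstable.
\item[(c)] There is an absolute constant $d^*$ such that, for all $G>d\ge d^*$, it is unstable for some workload at some load $\rho<2/\sqrt d$.
\end{enumerate}
Consequently,
\[
\rho^*(G,G)=\frac{1+o(1)}{2\sqrt G},\qquad
\rho^*(G,d)=\Theta\Big(\frac1{\sqrt d}\Big)\quad\text{uniformly in }G\ge d\ge2 .
\]
\end{theorem}

The loss is substantial at moderate sizes. The construction for (b) gives an unstable system with $24$ GPUs at a load below $1/4$. For two choices, (a) and Proposition~\ref{prop:toy} give $1/2\le\rho^*(G,2)\le3/4$.

Part (a) rests on two limits. A GPU can attract much more than its share of prompts only while its memory is not far above the average, and a cache grows only linearly. For part (b), a few GPUs take turns receiving bursts while the others follow a round-robin pattern that keeps them near the average. Almost all output lengths in this workload are nearly equal. A small fraction of slightly longer outputs keeps each burst GPU just above the round-robin level until its next turn. Part (c) uses two burst GPUs and a balanced pool. The complete proof is in Appendix~\ref{app:sqrt}.

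\section{Conclusion and Future Directions}

The fluid equilibrium of LLM inference extends to synchronized GPUs, and simple routers attain its whole stability region. Balancing current memory does not attain it in general. Its guaranteed load falls as the inverse square root of the number of choices, because the router equalizes caches that have not yet grown.

Several questions remain open. Theorem~\ref{thm:sqrt} is a worst-case result, and the exact stability region for a given nonmonotone profile is unknown. Our proofs show that divergence occurs almost surely, but they do not estimate how soon it begins. Finally, a deployed system responds to overflow by queueing or evicting prompts. Its behavior after that point depends on how routing interacts with admission rules such as those of \citet{ao2025}.

\appendix

\section{Preliminary Lemmas}\label{app:lemmas}

\subsection{Regular Iterations}

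For the analysis, reveal the type of each prompt immediately after it is routed. The type is independent of the past and of the destination. For each $g$ and $j$, consider the partial sums, over the prompts routed in one iteration, of
\[
\one\{\text{routed to }g\}-\PP(\text{routed to }g\mid\text{past})
\qquad\text{and}\qquad
\one\{\text{routed to }g\}\big(\one\{\text{type }j\}-\lambda_j/\lambda\big).
\]
They are martingales with increments bounded by one. For $\eps\ge1$, call iteration $t$ \emph{$\eps$-regular} if all these partial sums lie in $[-\eps,\eps]$ and $|A(t)-\kappa M(t-1)|\le\eps$. If $M(t-1)\le x$ and $2\lambda d_0\le\eps\le x$, the Poisson Chernoff bound and the maximal Azuma--Hoeffding inequality give
\begin{equation}\label{eq:regular}
\PP(\text{iteration $t$ is not $\eps$-regular}\mid\text{past})=O\big(e^{-c\eps^2/x}\big).
\end{equation}
If iterations $t-L,\dots,t$ are $\eps$-regular, then
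\begin{equation}\label{eq:conv}
M_g(t)=\sum_{s=0}^Lw_sU_g(t-s)+O(\eps).
\end{equation}
The same formula holds for scores, with $v$ in place of $w$. Both formulas also hold partway through routing, with $U_g(t)$ replaced by the number routed so far.

\begin{lemma}[Routing Closes Gaps]\label{lem:gaps}
Consider an $\eps$-regular iteration with $A$ prompts.
\begin{enumerate}
\item[(a)] Let $Z(i)$ be the score of $g$ minus that of $h$ after $i$ prompts. For $i\le i'$, the value $Z(i')$ is within $O(\eps)$ of the interval with endpoints $0$ and $Z(i)$.
\item[(b)] Let $d\ge2$. Suppose a set of GPUs occupies fixed consecutive ranks $r,r+1,\dots$ throughout the iteration, with $p_r>0$. Then either its final scores differ by $O(\eps)$, or two of its members satisfy $U_h-U_g\ge cA-O(\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Start from the last index in $[i,i']$ at which $Z\le0$, or from $i$ if there is none. Every later prompt up to $i'$, except possibly the first, is routed while $Z>0$. It is therefore at least as likely to go to $h$ as to $g$. By regularity, $Z$ increases by at most $O(\eps)$ over these prompts. Hence $Z(i')\le\max\{Z(i),0\}+O(\eps)$. The lower bound is symmetric.

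(b) Suppose the final spread exceeds $G$ times the error bound in (a). Then the set splits into a lower and an upper part whose final scores are separated by more than that bound. By (a), the lower part was strictly below the upper part throughout the iteration, so each part occupied fixed ranks. The average selection probability in the lower part exceeds that in the upper part by at least $(p_r-p_{r+1})/G>0$. Regularity gives the claim.
\end{proof}

\subsection{Criteria for Stability and Instability}

\begin{lemma}[Stability Criterion]\label{lem:stable}
Suppose there are $\alpha,\beta\in(0,1)$ such that
\begin{equation}\label{eq:contract}
M(t)\le\alpha\max_{1\le s\le2L+1}M(t-s)+O(\beta^tx+\eps)
\end{equation}
whenever $M(0)\le x$, $1\le\eps\le x$, $t\ge2L+1$, and iterations $1,\dots,t$ are $\eps$-regular. Then the system is stable.
\end{lemma}

\begin{proof}
A cache at most doubles in one iteration, so
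\begin{equation}\label{eq:crude}
M(t+1)\le2M(t)+A(t+1)\max_jl_j .
\end{equation}
On regular paths this gives $M(t)=O(x)$ for $t\le2L$. Induction in \eqref{eq:contract} then gives $M(t)=O(\beta_1^tx+\eps)$, for any fixed $\beta_1\in(\beta,1)$ with $\beta_1^{2L+1}>\alpha$. Choose a fixed $n$ large, and $\eps$ a small fixed multiple of $x$, so that $M(n)\le x/2$. By \eqref{eq:regular}, for all large $x$,
\begin{equation}\label{eq:block}
\PP\Big(M(n)\le x/2,\ \max_{t\le n}M(t)=O(x)\Big)\ge1-O(e^{-cx}).
\end{equation}
At most $1+T/d_0$ iterations begin by time $T$. A union bound over consecutive blocks of $n$ iterations, with $x$ a large multiple of $\log(T/\delta)$, proves the memory claim.

By \eqref{eq:crude}, $\E[M(n)^4]=O(x^4)$. Together with \eqref{eq:block} and Cauchy--Schwarz, this gives $\E[M(n)^2]\le M(0)^2/4+O(1)$ from every state. Hence $\sup_t\E[M(t)^2]<\infty$. Only finitely many states have $M$ below a given bound, so the irreducible chain is positive recurrent. At most $GM(t)+A(t+1)$ prompts are present during iteration $t$, and $\E[\tau_t(GM(t)+A(t+1))]=O(1)$. Summing over $t\le T/d_0$ and dividing by $\lambda T$ bounds the latency.
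\end{proof}

\begin{lemma}[Instability Criterion]\label{lem:unstable}
Suppose that from some reachable configuration, with positive probability, $M(t)$ stays within fixed constant factors of a positive sequence satisfying $\Psi(t+1)\ge\gamma\Psi(t)$, where $\gamma>1$. Then the system is unstable.
\end{lemma}

\begin{proof}
With positive probability the chain never returns to the empty state. It is therefore transient and visits each finite set finitely often, so $M(t)\to\infty$ almost surely. On the stated event, iteration $t$ ends by calendar time $O(M(t))$. The memory and the number of resident prompts at time $T$ are then $\Omega(T)$. The expected total time in the system is thus $\Omega(T^2)$.
\end{proof}

\begin{lemma}[Reachable Imbalance]\label{lem:reach}
Fix a type $(l,L)$ with $L\ge1$. Under memory routing, for every odd $n$, the chain can reach a state $X_n$ with $O(n)$ prompts in which GPU 1 holds exactly $n$ prompts, all of this type and in stage $0$, and all other prompts are in their last stage.
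\end{lemma}

\begin{proof}
Any prescribed numbers and types of arrivals have positive probability, and so does sending each prompt to a prescribed GPU of least memory. We use only the fixed type. One arrival gives $X_1$. In the iteration after $X_n$, GPU 1 holds $n(l+1)>nl$ units and the others are empty. We can thus send $n+1$ prompts to every other GPU. Route nothing in the next $L-1$ iterations. In the following one, GPU 1 is empty and the others hold $(n+1)(l+L)>(n+1)l$ units, all in the last stage. Sending $n+2$ prompts to GPU 1 gives $X_{n+2}$.
\end{proof}

\section{Proofs of Propositions}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:orbit}}

\paragraph{Reachability.}
Suppose $\PP(l'=0)>0$, and begin with an empty system. For $s=L,\dots,1$ in turn, send each prompt of iteration $-s$ to a GPU of least memory. Let enough prompts arrive that every GPU receives at least the number required in stage $s$. Give these prompts the required types, and give all others output length zero. This does not affect routing within the iteration, because input lengths are equal. The resulting finite history has positive probability.

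\paragraph{Following the orbit.}
Begin from the start of size $N$, and put $N_t=N\gamma^t$ and $\eps_t=N_t^{2/3}$. For $t<0$ set $A(t)=Na(t)$ and $U_g(t)=f_g(t)A(t)$, so that \eqref{eq:conv} covers the initial prompts. For $t=0$, omit the condition on $A(0)$ from the definition of regularity.

We analyze an auxiliary router that ranks GPUs first by tier and then by memory within a tier. It agrees with memory routing as long as the tiers are strictly ordered by memory. Lemma~\ref{lem:gaps} applies within its pool, with the same proof.

Suppose iteration $r$ is $\eps_r$-regular for $0\le r\le t$. We prove the following by induction on $t$, choosing first $c_1$, then $c_2$, and then $N$ large.
\begin{enumerate}
\item[(i)] $|A(t)/(Na(t))-1|\le\eta_t$, where $\eta_t=c_2\sum_{r=0}^tN_r^{-1/3}$.
\item[(ii)] The tiers are strictly ordered by memory throughout iteration $t$, and the first alternative of Lemma~\ref{lem:gaps}(b) holds for the pool.
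\item[(iii)] $|U_g(t)-f_g(t)A(t)|\le c_1\eps_t$ for all $g$.
\end{enumerate}
Note that $\sup_t\eta_t=O(N^{-1/3})$. Below, $o(N_t)$ refers to $N\to\infty$, uniformly in $t$.

Statement (i) is clear for $t=0$. For $t\ge1$, the induction hypothesis and \eqref{eq:conv} give
\[
|M_g(t-1)-Nx_g(t-1)|\le\eta_{t-1}Nx_g(t-1)+O((1+c_1)\eps_t).
\]
Take the maximum over $g$ and use (O1) and regularity. The relative error increases by $O((1+c_1)N_t^{-1/3})$, which proves (i).

In the same way, the memory of $g$ before routing is $Nx_g^-(t)+o(N_t)$. Each tier receives its share of every initial segment of the prompts, up to $O(\eps_t)$. A top tier of at most $d-1$ GPUs receives nothing. Memories in the pool start within $o(N_t)$ of each other and remain so by Lemma~\ref{lem:gaps}(a). Since each prompt adds $l$ units, the numbers routed to pool members also differ by $o(N_t)$. Thus, after a fraction $u$ of the prompts, every GPU $g$ holds
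\[
N\big[(1-u)x_g^-(t)+ux_g(t)\big]+o(N_t)
\]
units. By (O2) and periodicity, the main terms of different tiers are separated by $\Omega(N_t)$. Also $A(t)=\Omega(N_t)$, which excludes the second alternative of Lemma~\ref{lem:gaps}(b). This proves (ii).

Outside the pool, (iii) is immediate. For $g,h$ in the pool, let $\Delta(r)=U_g(r)-U_h(r)$, which vanishes for $r<0$. By (ii) and \eqref{eq:conv},
\[
e(r):=\sum_sw_s\Delta(r-s)=O(\eps_r),\qquad0\le r\le t,
\]
with a constant independent of $c_1,c_2,N$. Write $1/\sum_sw_sz^s=\sum_sb_sz^s$. The hypothesis on zeros gives $\sum_s|b_s|\gamma^{-2s/3}<\infty$. Hence $\Delta(t)=\sum_{s\le t}b_se(t-s)=O(\eps_t)$, again with a constant independent of $c_1,c_2,N$. The pool's total is within $O(\eps_t)$ of its share, so (iii) holds for a fixed $c_1$.

By \eqref{eq:regular}, the probability that some iteration is irregular is $O(\sum_te^{-cN_t^{1/3}})$, which is below one for large $N$. Otherwise the two routers agree forever and $M(t)=\Theta(N_t)$. Lemma~\ref{lem:unstable} completes the proof. \qed

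\subsection{Proof of Proposition~\ref{prop:toy}}

Here $w=(1,2)$, $\rho=3\kappa/G$, and $p_r=2(G-r)/(G(G-1))$. Give GPU $g$ rank $g$ in even iterations and rank $G+1-g$ in odd ones, with each GPU its own tier. Let $a(t)=\gamma^t$, where $\gamma=\sqrt{4\rho/3}\in(1,2)$. The GPU of rank $r$ has
\[
x^-(t)=2p_{G+1-r}\gamma^{t-1},\qquad x(t)=(2p_{G+1-r}+\gamma p_r)\gamma^{t-1}.
\]
Both increase strictly with $r$, because $\gamma<2$. The maximum of $x(t)$ is $4\gamma^{t-1}/G$, so (O1) holds. This is an orbit without a pool.

Its start has prompts in stage $1$ on GPUs $2,\dots,G$ only. To reach it, take the state $X_n$ of Lemma~\ref{lem:reach} with $n$ large. In the next iteration GPU 1 holds $2n$ units and the others are empty. Sampling the pairs $\{1,g\}$ sends the required number of prompts to each $g\ge2$, and the prompts on GPU 1 then leave. Proposition~\ref{prop:orbit} applies. \qed

\section{Proof of Theorem~\ref{thm:decreasing}}\label{app:decreasing}

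Work on a regular path as in Lemma~\ref{lem:stable}. We first show that, for some $\beta<1$ and all $g,h$,
\begin{equation}\label{eq:even}
U_g(t)-U_h(t)=O(\beta^tx+\eps).
\end{equation}
For $d=1$ this follows directly from regularity. Otherwise define
\[
D(t)=\sum_{r=1}^t\big(U_g(r)-U_h(r)\big),\qquad \pi_s=\frac{v_{s-1}-v_s}{v_0},\quad1\le s\le L+1 .
\]
The $\pi_s$ form a probability vector with $\pi_1>0$. For $t\ge L+1$, the score difference before routing is
\[
Z(0)=\sum_{s=1}^Lv_s\big(D(t-s)-D(t-s-1)\big)+O(\eps)
=v_0\Big(D(t-1)-\sum_{s=1}^{L+1}\pi_sD(t-s)\Big)+O(\eps).
\]
Routing changes it by $v_0(D(t)-D(t-1))+O(\eps)$. By Lemma~\ref{lem:gaps}(a), this change also equals $-\alpha_tZ(0)+O(\eps)$ for some $\alpha_t\in[0,1]$. Therefore
\begin{equation}\label{eq:average}
D(t)=(1-\alpha_t)D(t-1)+\alpha_t\sum_{s=1}^{L+1}\pi_sD(t-s)+O(\eps).
\end{equation}
Up to the error, this is a convex combination with weight at least $\pi_1$ on $D(t-1)$.

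For $t\ge L$, let $R(t)$ be the maximum minus the minimum of $D(t-L),\dots,D(t)$. Up to $O(\eps)$, each of the next $L+1$ values of $D$ is a convex combination of these, with weight at least $\pi_1^{L+1}$ on $D(t)$. Hence
\[
R(t+L+1)\le(1-\pi_1^{L+1})R(t)+O(\eps).
\]
By regularity and \eqref{eq:crude}, $D(t)=O(x)$ for $t\le2L$. So $R(t)=O(\beta^tx+\eps)$ for some $\beta<1$. Since \eqref{eq:average} gives $|D(t)-D(t-1)|\le R(t-1)+O(\eps)$, we obtain \eqref{eq:even}.

It follows that $U_g(t)=\kappa M(t-1)/G+O(\beta^tx+\eps)$. Substituting in \eqref{eq:conv} gives \eqref{eq:contract} with $\alpha=\kappa W/G=\rho$. \qed

\section{Proof of Theorem~\ref{thm:increasing}}\label{app:increasing}

We restrict to $1/2\le\rho<1$. The constants in the pathwise estimates below then depend only on the workload, $G$, and $d$.

\paragraph{Future memory.}
Let $y_{g,s}$ be the memory that the prompts now on GPU $g$ will use $s$ iterations later. Put $y_g=(y_{g,1},\dots,y_{g,L})$ and note that $y_{g,L+1}=0$. Primes denote the next iteration. If it is $\eps$-regular,
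\begin{equation}\label{eq:future}
M_g'=y_{g,1}+w_0U_g'+O(\eps),\qquad y_{g,s}'=y_{g,s+1}+w_sU_g'+O(\eps).
\end{equation}
Eliminating $U_g'$ gives
\begin{equation}\label{eq:companion}
y_g'=By_g+\frac{M_g'}{w_0}(w_1,\dots,w_L)+O(\eps),\qquad (By)_s=y_{s+1}-\frac{w_s}{w_0}y_1 .
\end{equation}
The eigenvalues of the companion matrix $B$ are the zeros of $w_0z^L+w_1z^{L-1}+\dots+w_L$. The Enestr\"om--Kakeya theorem states that every zero of a polynomial $\sum_ia_iz^i$ with positive coefficients has modulus at least $\min_ia_i/a_{i+1}$ \citep{anderson1979}. All eigenvalues therefore have modulus greater than one. As $B^{-1}$ has spectral radius below one, there are a norm and $\sigma>1$ with $\|By\|\ge\sigma\|y\|$ for all $y$.

Define
\[
V=\sum_{g,s}y_{g,s}+\rho GM,\qquad I=\sum_g(M-M_g),\qquad \xi=\max_{g,h}\|y_g-y_h\| .
\]
These measure remaining work, current imbalance, and future imbalance. Since $y_{g,s}\le(1+s)M_g$, we have $V=\Theta(M)$ and $\xi=O(V)$.

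Take $\eps=V^{2/3}$. Summing \eqref{eq:future} and using $WA'=\rho GM+O(\eps)$ gives $\sum_{g,s}y_{g,s}'+\sum_gM_g'=V+O(\eps)$. Consequently $M'\le V+O(\eps)$, $V'\le GV+O(\eps)$, and
\begin{equation}\label{eq:V}
V'=V+I'-(1-\rho)GM'+O(\eps).
\end{equation}
Since $|M_g'-M_h'|\le I'$, subtracting two instances of \eqref{eq:companion} gives, for a constant $c_1$,
\begin{equation}\label{eq:xi}
\xi'\ge\sigma\xi-c_1I'-O(\eps).
\end{equation}

\paragraph{Future imbalance persists.}
Apply Lemma~\ref{lem:gaps}(b) to the set of all GPUs. We have $A'\ge cV-\eps$ and $y_{g,L}'=w_LU_g'+O(\eps)$. So there is $c_2>0$ such that
\[
I'=O(\eps)\qquad\text{or}\qquad\xi'\ge c_2V-O(\eps).
\]
The states $X_n$ of Lemma~\ref{lem:reach} have $\xi=\Omega(n)$ and $V=O(n)$. Fix $\omega\in(0,c_2/(2G))$ such that they all satisfy $\xi\ge\omega V$. For large $V$, a regular iteration preserves this inequality. In the first alternative, \eqref{eq:V} and \eqref{eq:xi} give $V'\le V+O(\eps)$ and $\xi'\ge\sigma\omega V-O(\eps)\ge\omega V'$. In the second, $\xi'\ge c_2V-O(\eps)\ge\omega V'$ because $V'\le GV+O(\eps)$.

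\paragraph{Growth.}
Let $\Psi=V+\xi/c_1=\Theta(M)$. When $\xi\ge\omega V$, \eqref{eq:V} and \eqref{eq:xi} give
\[
\Psi'\ge\Psi+\Big(\frac{(\sigma-1)\omega}{c_1}-(1-\rho)G\Big)V-O(V^{2/3}).
\]
Set $\rho_0=\max\{1/2,\,1-(\sigma-1)\omega/(c_1G)\}$. For $\rho>\rho_0$ there is $\gamma>1$ with $\Psi'\ge\gamma\Psi$ whenever $\Psi$ is large. Start from $X_n$ with $n$ large. As long as iterations are regular, $\xi\ge\omega V$ persists and $\Psi$ grows by at least the factor $\gamma$. By \eqref{eq:regular}, the probability that some iteration is irregular is $O(\sum_te^{-c(n\gamma^t)^{1/3}})<1$. Lemma~\ref{lem:unstable} applies. \qed

\section{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}

\subsection{Part (a): The Universal Guarantee}

\begin{lemma}[Shifting a Profile]\label{lem:shift}
For every workload, integer $q\ge0$, and $\Lambda>0$,
\[
\sum_{s\ge0}\big(w_{s+q}-(1+\Lambda)w_s\big)_+\le W/\Lambda .
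\]
\end{lemma}

\begin{proof}
By convexity of the positive part, it suffices to treat a single type. The term with index $s$ is $(q-\Lambda(l+s))_+$ if $s+q\le l'$, and zero otherwise. The sum thus vanishes unless $q\le l'$. In that case it is at most $\sum_{i\ge1}(q-\Lambda i)_+\le q^2/(2\Lambda)\le W/\Lambda$.
\end{proof}

Work on a regular path as in Lemma~\ref{lem:stable}, and fix $t\ge2L+1$ and a GPU $g$. Let $\bar M=\max_{1\le s\le2L+1}M(t-s)$ and $a=\kappa\bar M/G$, so that $aW=\rho\bar M$. For $t-2L\le r\le t$, regularity and $p_1=d/G$ give
\begin{equation}\label{eq:rate}
A(r)\le Ga+\eps,\qquad U_g(r)\le da+O(\eps).
\end{equation}
By \eqref{eq:conv}, $M_g(t)\le d\rho\bar M+O(\eps)$. This proves stability for $\rho<1/d$.

By \eqref{eq:conv} and \eqref{eq:rate}, there is $\mu=aW+O(\eps)$, with $\mu>0$, such that total memory is at most $G\mu$ throughout iterations $t-L,\dots,t$. Put $\chi=1+2/\sqrt d$. Then $\chi^{d-1}\ge d$. Indeed, $\chi\ge2$ for $d\le4$, and $\chi^{d-1}\ge1+\binom{d-1}2\frac4d\ge d$ for $d\ge4$. Call an assignment to $g$ in these iterations \emph{high} if $g$ holds more than $\chi\mu$ units just before it, and \emph{low} otherwise.

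\paragraph{High assignments.}
When $g$ holds more than $\chi\mu$ units, at most $G/\chi$ GPUs hold as much as $g$. For $g$ to be selected, it must be sampled together with $d-1$ others from among these. This has probability at most $(d/G)\chi^{-(d-1)}\le1/G$. Memory only increases during routing, so the times at which $g$ exceeds $\chi\mu$ form a final segment of each iteration. By regularity, there are at most $a+O(\eps)$ high assignments per iteration. They contribute at most $aW+O(\eps)$ to the sum in \eqref{eq:conv}.

\paragraph{Low assignments.}
Let $u(r)$ count the low assignments in iteration $r$, with $u(r)=0$ for $r<t-L$. If there are any, let the last occur in iteration $t-q$. Immediately after it, $g$ holds at most $\chi\mu+\max_jl_j$ units. Applying \eqref{eq:conv} at that moment gives
\[
\sum_{s\ge0}w_su(t-q-s)\le\chi aW+O(\eps).
\]
By Lemma~\ref{lem:shift} and \eqref{eq:rate}, the contribution of low assignments in iteration $t$ is
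\[
\sum_{s\ge0}w_{s+q}u(t-q-s)\le(1+\Lambda)\chi aW+\frac{daW}{\Lambda}+O(\eps).
\]
Choose $\Lambda=\sqrt{d/\chi}$ and add the two contributions. Since $\sqrt{\chi d}\le\sqrt d+1$ and $\chi<3$,
\[
M_g(t)\le\big(1+\chi+2\sqrt{\chi d}\big)aW+O(\eps)\le(2\sqrt d+6)\rho\bar M+O(\eps).
\]
Lemma~\ref{lem:stable} proves part (a).

\subsection{From Steady Orbits to Growing Orbits}

Both remaining parts construct an orbit with $a\equiv1$ and then perturb it.

\begin{lemma}[Perturbation]\label{lem:perturb}
Let $d\ge2$, and consider an orbit with $a\equiv1$ whose period is a multiple of $Q$. Suppose that, for each $i\in\mathbb Z$, one GPU receives share $\beta$ in each of iterations $iQ,\dots,iQ+\theta-1$. Call these prompts burst $i$. Suppose there are $t_0$ and $H$ such that, for $t_0+iQ\le t<t_0+(i+1)Q$,
\begin{itemize}
\item this GPU is the unique maximizer of $x_g(t)$ and holds only burst $i$;
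\item every stage $s$ occupied by burst $i$ satisfies $s\ge1$ and $w_s=H$.
\end{itemize}
If there is a pool, suppose that $\sum_sw_sz^s$ has no zero with $|z|<1$. Then memory routing is unstable for some workloads with the same input length, at loads arbitrarily close to $W/(G\beta\theta H)$.
\end{lemma}

\begin{proof}
Keep the shares and the tiers. For $\gamma>1$ and $q<1$, multiply $w_s$ by $q$ for all $s\ge1$, and set $a(t)=\gamma^{Q\lfloor(t-1-t_0)/Q\rfloor}$. The new profile belongs to a workload with $\PP(l'=0)>0$. Up to periodicity, the order of the tiers and the identity of the maximizer are determined by finitely many strict inequalities. They persist when $\gamma$ and $q$ are close to one. For $t_0+iQ\le t<t_0+(i+1)Q$, we have $a(t+1)=\gamma^{Qi}$ and
\[
\max_gx_g(t)=\gamma^{Qi}\,qH\beta\sum_{r=0}^{\theta-1}a(r).
\]
Thus (O1) holds for $\kappa=1/(qH\beta\sum_{r=0}^{\theta-1}a(r))$, which tends to $1/(\beta\theta H)$ as $\gamma,q\to1$. Choose $\gamma$ first. If there is a pool, continuity of the zeros keeps them outside $|z|\le\gamma^{-2/3}$ for $q$ close enough to one. Proposition~\ref{prop:orbit} applies.
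\end{proof}

\subsection{Part (b): The Sharp Constant}

\paragraph{The workload and the pattern.}
Let $n\ge3$ and $\theta>n+1$ be integers. Use $n+1$ \emph{burst} GPUs and $G-n-1$ \emph{background} GPUs. Put $Q=\theta+G-n-1$ and $H=l+(n-1)Q-\theta+1$, and define
\[
w_s=\begin{cases}\min\{l+s,H\},&0\le s<nQ,\\ b,&nQ\le s<(n+1)Q,\end{cases}
\]
with $w_s=0$ afterwards. The height $b$ of the tail is
\[
b=\frac{F_0-l}{\theta-2},\qquad\text{where}\quad F_0=\sum_{i=0}^{n-1}w_{iQ}=nl+\binom n2Q-\theta+1 .
\]
We will choose $n$ and $\theta$ so that
\begin{equation}\label{eq:b}
l+\frac{\theta-1}2<b\le l+\frac\theta2+1,\qquad b<H .
\end{equation}
Then $w_s/(l+s)$ is nonincreasing, so $w$ is a memory profile.

Let $a\equiv1$, and let frame $i$ consist of iterations $iQ,\dots,(i+1)Q-1$. Burst GPU number $i\bmod(n+1)$ receives all arrivals in the first $\theta$ iterations of the frame. The background GPUs then receive the arrivals of one iteration each, in a fixed order. The receiver is the lower tier and the other $G-1$ GPUs form the top tier. To verify (O2), it suffices to show that the receiver has strictly the least memory after routing.

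\paragraph{The receiver has the least memory.}
Set
\[
F=F_0+b=l+(\theta-1)b,\qquad S=\sum_{s=0}^{\theta-1}(l+s)=\theta\Big(l+\frac{\theta-1}2\Big).
\]
The lower bound in \eqref{eq:b} gives $\theta b>S$ and $\theta b>F$. The upper bound gives $F\le\theta l+(\theta-1)(\theta+2)/2=S+\theta-1$. Hence
\begin{equation}\label{eq:separation}
\max\{F,S\}<\min\{S+\theta,\ \theta b\}.
\end{equation}
There are three kinds of GPU.
\begin{enumerate}
\item A background GPU whose newest prompts are in stage $s\in[0,Q)$ holds $\sum_{i=0}^nw_{s+iQ}$ units. This equals $F$ for $s=0$ and is at least $F+s$ in general.
\item A burst GPU that is not receiving holds one burst, in $\theta$ consecutive stages within $[1,(n+1)Q)$. If all these stages are below $nQ$, it holds at least $S+\theta$ units. Otherwise each stage has weight $H$ or $b$, and it holds at least $\theta b$ units.
\item In iteration $k\in[\theta]$ of its burst, the receiving GPU has $k$ new stages and $\theta-k$ stages left from its previous burst. It holds $R_k=\sum_{s<k}(l+s)+(\theta-k)b$ units. This is convex in $k$, with $R_1=F$ and $R_\theta=S$, so $R_k\le\max\{F,S\}$. Also $S-F<\theta b-F=b-l\le\theta-1$, so convexity gives $R_k\le F+k-1$.
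\end{enumerate}
Every receiver thus holds at most $\max\{F,S\}$ units. By \eqref{eq:separation}, this is less than any nonreceiving burst GPU holds. A background receiver holds $F$, while the other background GPUs hold at least $F+1$. In iteration $k$ of a burst, every background GPU has $s\ge k$ and holds at least $F+k>R_k$. This proves (O2).

\paragraph{The peak.}
We have $w_s=H$ exactly for $(n-1)Q-\theta+1\le s<nQ$. Burst $i$ lies entirely in these stages exactly when $(i+n-1)Q\le t<(i+n)Q$. Its GPU then holds $\theta H$ units. Every other burst GPU holds $\theta$ stages that are not all of weight $H$, and a background GPU holds at most $(n+1)H<\theta H$ units. So (O1) holds with $\kappa=1/(\theta H)$, and Lemma~\ref{lem:perturb} applies with $\beta=1$. It gives instability at loads arbitrarily close to $W/(G\theta H)$.

For example, $G=24$, $l=1$, $n=3$, and $\theta=13$ give $Q=33$, $H=55$, and $b=89/11$. These satisfy \eqref{eq:b}, and $W/(G\theta H)=4227/17160<1/4$.

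\paragraph{Choice of parameters.}
Let $G\to\infty$ and $n=\lfloor G^{1/4}\rfloor$. View $F_0$ and $b$ as functions of $\theta$. The function $F_0$ is affine and increasing, so $b(\theta)$ stays bounded as $\theta\to\infty$ for fixed $G$. Let $\theta$ be the least integer at least $4$ with $b(\theta)\le l+\theta/2+1$. This inequality and $F_0-l\ge\binom n2(G-n-1)$ imply $\theta=\Omega(n\sqrt G)$. In particular, $\theta>\max\{n+1,2l+8\}$ for large $G$. By minimality of $\theta$ and monotonicity of $F_0$,
\[
l+\frac{\theta-1}2+1<b(\theta-1)\le b(\theta)+\frac{b(\theta)}{\theta-3}\le b(\theta)+1 .
\]
This proves the lower bound in \eqref{eq:b}.

It follows that $b\sim\theta/2$, and hence $\theta^2/2\sim F_0\sim n^2Q/2$. Since $Q\le G+\theta$ and $n^2\le\sqrt G$, we get $\theta=o(G)$. Therefore
\[
Q\sim G,\qquad\theta\sim n\sqrt G,\qquad H\sim nG,\qquad W\sim\frac{n^2G^2}2 .
\]
In particular $b<H$, and $W/(G\theta H)\sim1/(2\sqrt G)$. This proves part (b).

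\subsection{Part (c): Any Number of GPUs}

Let $l=1$, $K=\lceil\sqrt{3d/2}\,\rceil$, and $w_s=\min\{s+1,\,K,\,4K-3-s\}$ for $0\le s\le4K-4$. This is a memory profile, and
\[
\sum_sw_sz^s=(1+z+\dots+z^{K-1})(1+z+\dots+z^{3K-3}).
\]
All zeros lie on the unit circle, and $W=K(3K-2)$.

Let $a\equiv1$, $Q=2K-2$, and $\beta=d/G<1$. Use two burst GPUs and a pool of $G-2$ GPUs. Burst GPU number $i\bmod2$ receives share $\beta=p_1$ in iterations $iQ$ and $iQ+1$. The pool receives all other arrivals, so its share is always positive.

In each of its two receiving iterations, a burst GPU holds $3\beta$ units before routing and $4\beta$ after, counting the end of its previous burst. At every other time it holds $\beta(w_s+w_{s-1})\ge5\beta$ units, for some $2\le s\le4K-5$. Total memory is $W$ after routing and $W-1$ before, and the two burst GPUs together hold at most $4K$. So, both before and after routing, each pool member holds
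\[
\frac{W-O(K)}{G-2}=\beta\Big(\frac92+O(d^{-1/2})\Big)
\]
units, with absolute constants, uniformly in $G>d$. For large $d$ this lies strictly between $4\beta$ and $5\beta$. The tiers are therefore the receiving burst GPU if there is one, then the pool, and then a top tier of at most $2\le d-1$ burst GPUs. This verifies (O2) and (O3).

Both stages of burst $i$ have weight $K$ exactly when $K+iQ\le t<K+(i+1)Q$. Its GPU is then the unique maximizer, with $2K\beta$ units. So (O1) holds with $\kappa=1/(2K\beta)$, and Lemma~\ref{lem:perturb} applies with $\theta=2$ and $H=K$. It gives instability at loads arbitrarily close to
\[
\frac{W}{2Kd}=\frac{3K-2}{2d}\le\sqrt{\frac{27}{8d}}+\frac1{2d}<\frac2{\sqrt d}
\]
for large $d$. This proves part (c).

Parts (a) and (b) give the asymptotics of $\rho^*(G,G)$. Parts (a)--(c), together with $\rho^*(G,d)\le1$ for bounded $d$, give the uniform order $1/\sqrt d$. \qed

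\end{document}
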